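# Greedy Quantile Trees Learn Pure Interactions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional guarantees for greedy regression trees assume an additive model or otherwise require relevant features to shift the marginal mean of the response. They exclude pure interactions as simple as $x_1x_2$. In this work, we show that for independent continuous features and additive noise, this obstacle disappears when splits minimize the quantile loss integrated over all levels. The resulting tree examines one feature at a time and uses no lookahead. Nevertheless, it learns every bounded polynomial of fixed degree in $p$ variables to any fixed accuracy from $O(\log p)$ observations, with no sparsity, heredity or impurity decrease assumption. For sparse polynomials, it converges uniformly at a polynomial rate and recovers the relevant features exactly. We extend consistency to nonparametric interaction models, and we exhibit data on which this tree succeeds while CART explains a vanishing fraction of the signal.

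## 1 Introduction

Regression trees (Breiman et al., 1984) and random forests (Breiman, 2001) are often chosen because they can represent interactions without being told where to look. Whether they can find those interactions is less clear. CART selects a split by comparing the mean responses of two children. If $Y=X_1X_2+\varepsilon$ with features uniform on $[-1,1]^p$, these means agree for every split of the root, so the population criterion cannot tell the two relevant features from the rest.

Existing theory excludes this situation by assumption. Scornet et al. (2015) proved consistency for additive models, and Klusowski and Tian (2024) extended it to additive models whose dimension grows almost exponentially with the sample size. Results beyond additivity assume that some split in each cell removes a fixed fraction of the variance (Chi et al., 2022; Mazumder and Wang, 2023), or impose related conditions on binary features (Syrgkanis and Zampetakis, 2020). On the Boolean cube, Tan et al. (2024) showed that a heredity condition, the merged staircase property, is necessary for greedy trees to avoid exponential sample sizes. Known remedies search over two successive splits (Blum et al., 2024) or require a randomly perturbed feature distribution (Brutzkus et al., 2020). This leaves open whether an ordinary one-step greedy tree can learn arbitrary polynomial interactions among continuous features from logarithmically many observations.

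A separate literature grows trees to estimate conditional distributions. Its splitting rules include the quantile loss at one level (Bhat et al., 2015), an integrated quantile loss (Zhou and Peng, 2024), the continuous ranked probability score (Duchemin and Obozinski, 2025) and kernel discrepancies (Ćevid et al., 2022). The standard consistency results there fix the dimension and force every feature to be split with positive probability (Meinshausen, 2006; Athey et al., 2019; Ćevid et al., 2022). They therefore do not describe what the criterion itself discovers. Elie-Dit-Cosaque and Maume-Deschamps (2022) analyzed quantile forests with CART splits, again under a condition on marginal means.

In this paper, we answer the question affirmatively using the integrated quantile loss. Our main tool is an impurity decrease inequality that holds in every cell, for every bounded polynomial, with a constant free of the dimension. To our knowledge, it gives the first high dimensional consistency result for a one-step, axis-aligned greedy tree that covers all polynomial interactions. The noise needs only a moment of order greater than one.

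The mechanism is that a feature which leaves the mean of a polynomial unchanged must still change its second moment. This observation underlies the algorithm of Andoni et al. (2014) for sparse polynomials and the screening method of Fan et al. (2016). Relatedly, Joshi et al. (2024) showed that the choice of loss changes which sparse functions gradient queries can learn. We also use the principle that a bounded low degree polynomial has an influential variable (Dinur et al., 2007), and we account for progress level by level as in Klusowski and Tian (2024). Our contribution is to show that a general purpose splitting rule exploits these facts, uniformly over the cells it creates and without knowing the degree.

Section 2 describes the method and Section 3 gives two preliminary bounds. Section 4 contains the learning guarantees, Section 5 the separation from CART, and Section 6 a discussion of limitations. All proofs are in the supplementary material that follows.

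## 2 Greedy Quantile Trees and Forests

We observe $n$ independent copies of $(X,Y)\in[-1,1]^p\times\mathbb R$ with law $P$. A *box* is a product of intervals of positive length, and a *$d$-box* restricts at most $d$ coordinates. For a box $A$, write $P(A)=P(X\in A)$. Let $E_A$, $\operatorname{Cov}_A$ and $F_A$ denote expectation, covariance and the distribution function of $Y$ given $X\in A$.

With $\rho_\tau(v)=v(\tau-1\{v<0\})$, define the impurity of a distribution $F$ by

$$
I(F)=2\int_0^1\min_z E_F\,\rho_\tau(Y-z)\,d\tau=\int F(y)\{1-F(y)\}\,dy .
$$

The identity holds because the minimum equals $\int\min\{\tau(1-F),(1-\tau)F\}\,dy$. This is the unweighted, full-range, uncensored form of the criterion of Zhou and Peng (2024). It coincides with the impurity given by the continuous ranked probability score.

A split $(j,a)$ divides $A$ into $A_L=A\cap\{x_j\le a\}$ and $A_R=A\setminus A_L$. Its *gain* is

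$$
\begin{aligned}
\Gamma(A;j,a)&=P(A)I(F_A)-P(A_L)I(F_{A_L})-P(A_R)I(F_{A_R})\\
&=\frac{P(A_L)P(A_R)}{P(A)}\int(F_{A_L}-F_{A_R})^2\,dy .
\end{aligned}\tag{1}
$$

The empirical versions $\widehat\Gamma$ and $\widehat F_A$ use the sample on which the tree is grown. A split with an empty child has gain zero.

**Algorithm 1 (Greedy Quantile Tree).** The inputs are a subsample size $m$, a depth limit $D$, a threshold $\gamma\ge0$ and a number $\mathtt{mtry}=qp$ of candidate features.

1. Draw $m$ observations without replacement and start from the root $[-1,1]^p$.
2. At each node of depth less than $D$ that holds at least two observations, draw $\mathtt{mtry}$ features uniformly at random.
3. Maximize $\widehat\Gamma$ over these features and the midpoints between their consecutive values in the node. Make the split if its empirical gain is at least $\gamma$.
4. For $x$ in a leaf $A$, return the quantile function $\widehat Q(\cdot\mid x)$ of $\widehat F_A$, and the leaf mean $\widehat f(x)$ clipped to $[-1,1]$.

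A forest averages $\widehat f$ over any number of such trees. A direct implementation takes $O(pm^2D)$ operations per tree.

## 3 Preliminaries

**Assumption 1 (Features).** The coordinates of $X$ are independent. Each has a density on $[-1,1]$ whose supremum is at most $\kappa$ times its infimum.

**Assumption 2 (Response).** $Y=f(X)+\varepsilon$, where $|f|\le1$ and $\varepsilon$ is centered and independent of $X$. Moreover, $E|\varepsilon|^r\le\sigma^r$ for some $r>1$ and $\sigma\ge1$.

Both assumptions are in force throughout. For $k\ge1$, let $\mathcal P_k$ be the set of polynomials of total degree at most $k$ that are bounded by one in absolute value on $[-1,1]^p$. Write $V_A(h)=\operatorname{Var}(h(X)\mid X\in A)$, and put

$$
\Delta^*(A)=\sup_{j,a}\frac{\Gamma(A;j,a)}{P(A)},\qquad \lambda_n=\Big(\frac{\log(2p)}{n}\Big)^{(r-1)/(2r)} .
$$

Let $W(F,G)=\int|F-G|\,dy$ be the Wasserstein distance, which is also the $L^1$ distance between quantile functions. With $Q(\cdot\mid x)$ the true conditional quantile function, we measure the error of a tree by

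$$
\ell(x)=\min\Big\{2,\int_0^1|\widehat Q(\tau\mid x)-Q(\tau\mid x)|\,d\tau\Big\}.
$$

Since $|\widehat f(x)-f(x)|\le\ell(x)$, bounds on $\ell$ also apply to mean regression.

The first lemma removes the noise distribution from the problem. For a bounded function $h$, define $J_A(h)\ge0$ by

$$
J_A(h)^2=\sup_{j,a}\ \frac1\pi\int_0^{1/(2\sigma)}\big|\operatorname{Cov}_A\big(e^{ith(X)},1\{X_j\le a\}\big)\big|^2\,\frac{dt}{t^2}.
$$

**Lemma 1.** For every box $A$ and bounded $h$,

$$
\Delta^*(A)\ \ge\ J_A(f)^2\ \ge\ \tfrac12J_A(h)^2-E_A(f-h)^2 .
$$

The second lemma controls sampling error simultaneously over all cells, so that no sample splitting is needed.

**Lemma 2.** For a sample of size $n$ and each $d\ge1$, there is a random variable $\zeta_d$ with $E\zeta_d\le C(r,\sigma)\sqrt d\,\lambda_n$ such that:

1. $|\widehat\Gamma-\Gamma|\le\zeta_d$ for every split of a $d$-box into two $d$-boxes;
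2. $P(A)\min\{2,W(\widehat F_A,F_A)\}\le\zeta_d$ for every $d$-box $A$ containing an observation.

## 4 Theoretical Studies

### 4.1 Impurity Decrease for Polynomials

**Theorem 1 (Dimension-Free Impurity Decrease).** For every $h\in\mathcal P_k$ and every box $A$,

$$
J_A(h)^2\ge c(k,\kappa)\,\sigma^{-3}\,V_A(h)^{7k}.
$$

If $h$ depends on at most $s$ features, then also

$$
J_A(h)^2\ge c(k,\kappa,s)\,\sigma^{-3}\Big(\sup_Ah-\inf_Ah\Big)^4 .
$$

By Lemma 1, a cell in which a polynomial regression function still varies always admits a useful split. This plays the role of the impurity decrease conditions assumed in earlier work. No such inequality holds for squared error, whatever the exponent, since every root split for $x_1x_2$ under uniform features has gain zero. With symmetric noise, the same example defeats the quantile loss at the median.

### 4.2 Learning without Sparsity

**Theorem 2 (Learning Bounded Polynomials).** Run Algorithm 1 with $\gamma=0$ and a depth $D\ge1$ satisfying $4^D\lambda_m\le1$. For every $k\ge1$,

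$$
E\int\ell^2\,dP\ \le\ C\Big(\frac1{qD}+\inf_{h\in\mathcal P_k}\int(f-h)^2\,dP\Big)^{1/(7k)},
$$

where $C$ depends only on $k,\kappa,r,\sigma$. The same bound holds for the mean squared error of a forest with any number of trees.

Take $m=n$, a fixed $q$, and the largest permitted depth. The error then tends to zero uniformly over $f\in\mathcal P_k$ whenever $\log p=o(n)$, and this tuning does not involve $k$. For a fixed target accuracy, a constant depth and $O(\log p)$ observations suffice, and the running time is $O(p\log^2p)$.

The order $\log p$ is necessary, by Fano's inequality applied to the functions $x_1,\dots,x_p$ with Gaussian noise. For comparison, Eskenazis and Ivanisvili (2022) obtained logarithmic sample complexity on the Boolean cube by estimating all coefficients of degree at most $k$, of which there are order $p^k$.

### 4.3 Sparse Polynomials and Feature Selection

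Let $\beta_j$ be the largest change in $f$ that can be produced by changing only $x_j$.

**Theorem 3 (Uniform Convergence and Support Recovery).** Suppose $f\in\mathcal P_k$ depends only on a set $S$ of $s\ge1$ features. Run Algorithm 1 with $m=n$, $q=1$, $D=\infty$ and $\gamma\in(0,1]$. There is $C=C(k,s,\kappa,r,\sigma)$ such that, with probability at least $1-C\lambda_n\gamma^{-9/8}$:

1. no feature outside $S$ is split;
2. $\sup_x\int_0^1|\widehat Q(\tau\mid x)-Q(\tau\mid x)|\,d\tau\le C\gamma^{1/(4s+4)}$;
3. every feature with $\beta_j>C\gamma^{1/(4s+4)}$ is split.

The choice $\gamma=\lambda_n^{4/5}$ requires neither $k$ nor $s$, and gives the uniform rate $\lambda_n^{1/(5s+5)}$. For a fixed polynomial and $\log p=o(n)$, the tree uses exactly the relevant features with probability tending to one.

The contrast between the logarithmic rate of Theorem 2 and the polynomial rate here is unavoidable for a single tree; see also Tan et al. (2022). For uniform features and $f=(x_1+\dots+x_d)/d$, the inequality of arithmetic and geometric means gives $V_A(f)\ge P(A)^{2/d}/(3d)$. By Jensen's inequality, every tree with at most $n$ leaves then has squared error at least $n^{-2/d}/(3d)$. Taking $d=s$ shows that the exponent must be of order at most $1/s$. Taking $d=\lceil\log n\rceil\le p$ gives a lower bound of order $1/\log n$.

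### 4.4 Nonparametric Interactions

**Definition 1 (Visibility).** A continuous function $f_0$ on $[-1,1]^s$ is *visible* if the following holds for every product $B$ of closed subintervals, possibly single points, on which $f_0$ is not constant. For $U$ uniform on $B$, the variable $f_0(U)$ is not independent of $U_j$ for at least one $j$.

**Theorem 4 (Consistency for Visible Functions).** Let $X$ be uniform and $f(x)=f_0(x_S)$ for a fixed visible $f_0$. If $\gamma=0$, $4^D\lambda_m\le1$ and $qD\to\infty$, then $E\int\ell^2\,dP\to0$. The following functions are visible:

1. $\psi\big(h(g_1(x_1),\dots,g_s(x_s))\big)$, where $h$ is any polynomial, the $g_j$ are continuous, and $\psi$ is continuous and strictly monotone;
2. continuous functions that are convex, concave, nondecreasing or nonincreasing in each coordinate separately, where the type may depend on the coordinate but not on the values of the others.

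The first family contains continuous additive models with an unknown monotone link. It also contains products of centered univariate functions, which have no main effects.

## 5 Comparison with CART

A zero population gain does not by itself show that CART fails, since sampling noise could lead it to a useful split. The next result concerns the empirical algorithm. By CART we mean Algorithm 1 with variance as the impurity, $q=1$ and $\gamma=0$. Ties between features are broken by independent uniform priorities, and ties within a feature by the leftmost threshold.

**Theorem 5 (Failure of CART).** Let $X$ be uniform, $f(x)=\theta x_1x_2$, and let $\varepsilon$ have density $e^{-|z|}/2$. Suppose that, as $n\to\infty$,

$$
\theta\ge n^{-1/2},\qquad \theta D\log^2n\to0,\qquad \frac{\log p}{\log^4n}\to\infty .
$$

Let $\widehat f$ be the average of any number of CART trees with depth limit $D\ge1$ and subsample size $m\in[n/2,n]$, each pruned in any way. Then

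$$
E\int(\widehat f-f)^2\,dP\ge(1-o(1))\int f^2\,dP .
$$

For example, take $p=\lceil e^{\sqrt n}\rceil$, $\theta=(\log n)^{-4}$ and $D=O(\log n)$. CART is then asymptotically no better than predicting zero. On the same data, Theorem 3 with $r=2$ gives the quantile tree a uniform error of $O_P(n^{-1/120})=o_P(\theta)$. Thus the quantile criterion can be decisive even when only the conditional mean is of interest.

## 6 Discussions

This work showed that one-step greedy splitting suffices to learn polynomial interactions in high dimensions, provided that splits compare whole distributions. Some restriction on the model is needed. With uniform features, $\cos(\pi(X_1+X_2))$ is independent of each coordinate, as is a parity of two or more uniform binary features. For binary responses, our impurity is simply the variance.

Our proofs use independent features and additive noise, whereas the additive theory of Klusowski and Tian (2024) allows dependent features. We do not claim that the exponents in Theorems 1–3 are sharp. Theorem 5 requires a slowly vanishing signal and a depth limit, and it does not cover fully grown CART at a fixed signal strength.

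## Supplementary Material

Constants $c,C>0$ may change between lines and depend only on the parameters allowed in the statement being proved. We repeatedly use $\int(F-G)^2\le W(F,G)\le E|Z-Z'|$, valid for any coupling of $Z\sim F$ and $Z'\sim G$. Coupling through the same noise gives $W(F_A,F_B)\le2$ for all boxes $A,B$.

### S1 Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** Fix a split. Let $Z=1\{X_j\le a\}$, $u=E_AZ\in(0,1)$ and

$$
K(y)=\operatorname{Cov}_A(1\{Y\le y\},Z)=u(1-u)\{F_{A_L}(y)-F_{A_R}(y)\}.
$$

By (1), $\Gamma/P(A)=\int K^2/\{u(1-u)\}\ge4\int K^2$. The function $K$ is bounded and integrable. Integration by parts shows that its Fourier transform has modulus

$$
|t|^{-1}\,|Ee^{it\varepsilon}|\,|\operatorname{Cov}_A(e^{itf},Z)|.
$$

For $|t|\le1/(2\sigma)$ we have $|Ee^{it\varepsilon}|\ge1-|t|E|\varepsilon|\ge1/2$. Plancherel's identity now gives $\Delta^*(A)\ge J_A(f)^2$.

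Next, $|\operatorname{Cov}_A(e^{itf}-e^{ith},Z)|\le|t|E_A|f-h|$. The triangle inequality gives $J_A(h)\le J_A(f)+E_A|f-h|$, and squaring proves the second bound. ∎

**Proof of Lemma 2.** Let $P_n$ be the empirical measure. Let $\eta$ be the supremum of $|(P_n-P)(A\times B)|$ over $d$-boxes $A$ and intervals $B\subseteq\mathbb R$.

For a fixed set of $d$ coordinates, these sets have VC dimension at most $2d+2$, so the expected supremum is at most $C\sqrt{d/n}$. The bounded differences inequality and a maximum over at most $p^d$ coordinate sets give $E\eta\le C\sqrt{d\log(2p)/n}$. See Boucheron et al. (2013) for both inequalities.

Let $\mathcal E_y=\{Y>y\}$ for $y\ge0$ and $\mathcal E_y=\{Y\le y\}$ for $y<0$. Define

$$
T(y)=(P+P_n)(\mathcal E_y),\qquad \zeta_d=9\eta+9\int\min\{\eta,T(y)\}\,dy .
$$

With $M_r=(P+P_n)|Y|^r$, we have $T(y)\le M_r|y|^{-r}$. The integral is therefore at most $\frac{2r}{r-1}\eta^{1-1/r}M_r^{1/r}$. Hölder's inequality and $\eta\le1$ give the bound on $E\zeta_d$.

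For part 1, put $\nu_y(A)=P(\{X\in A\}\cap\mathcal E_y)$. Then $\Gamma=\int\Gamma_y\,dy$, where

$$
\Gamma_y=\frac{\nu_y(A_L)^2}{P(A_L)}+\frac{\nu_y(A_R)^2}{P(A_R)}-\frac{\nu_y(A)^2}{P(A)}\ \in\ [0,P(\mathcal E_y)].
$$

The same holds empirically, with $0/0=0$. On the convex set $\{0\le v\le w\}$, the partial derivatives of $v^2/w$ are bounded in absolute value by $2$ and $1$. Hence $|\widehat\Gamma_y-\Gamma_y|\le\min\{9\eta,T(y)\}$, and we integrate over $y$.

Part 2 is immediate if $P(A)<2\eta$. Otherwise $P_n(A)\ge P(A)/2$, and

$$
P(A)|\widehat F_A(y)-F_A(y)|=\Big|\frac{P(A)}{P_n(A)}\widehat\nu_y(A)-\nu_y(A)\Big|\le2\min\{\eta,T(y)\}.
$$

Integrating over $y$ completes the proof. ∎

### S2 Proof of Theorem 1

We use three classical facts about a univariate polynomial $w$ of degree at most $d$, with $\|w\|_\infty$ taken over $[-1,1]$:

$$
\|w'\|_\infty\le d^2\|w\|_\infty,\qquad |w(z)|\le(2|z|)^d\|w\|_\infty\quad(|z|\ge1),\tag{2}
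$$

$$
\|w\|_\infty^2\le\kappa(d+1)^2\,Ew(X_j)^2.\tag{3}
$$

The bounds in (2) are Markov's inequality and Chebyshev's growth bound (Borwein and Erdélyi, 1995). Inequality (3) follows from the Legendre expansion, Cauchy–Schwarz and the density lower bound $1/(2\kappa)$.

Conditioning on $A$ and rescaling each side to $[-1,1]$ preserves Assumption 1, so we work in these coordinates. We may assume that $b=\sup_A|h-E_Ah|$ is positive. Put

$$
g=(h-E_Ah)/b\in\mathcal P_k,\qquad v=Eg^2=V_A(h)/b^2,\qquad H=\kappa(k+1)^2 .
$$

Note that $b\le2$ and $H\ge4$.

**Step 1: comparison of moments.** We claim that every polynomial $w$ of total degree at most $d\le k$ satisfies

$$
\|w\|_4^2\le H^d\|w\|_2^2.\tag{4}
$$

We follow the usual proof of Bonami's lemma (O'Donnell, 2014), by induction on the number of variables. The claim is trivial for constants.

Expand in the orthonormal polynomials $e_l$ of the last variable, writing $w=a_0+z$ with $z=\sum_{l\ge1}a_le_l$. Each $a_l$ with $l\ge1$ has degree at most $d-1$. Put $R=\sum_{l\ge1}a_l^2$. Given the other variables, $z$ has mean zero, second moment $R$, and fourth moment at most $HR^2$ by (3). Since $4|a_0z^3|\le2a_0^2z^2+2z^4$,

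$$
Ew^4\le Ea_0^4+8E(a_0^2R)+3H\,ER^2 .
$$

Let $\alpha=Ea_0^2$ and $\beta=ER$. The induction hypothesis gives $\|a_0\|_4^2\le H^d\alpha$ and $\|R\|_2\le\sum_{l\ge1}\|a_l\|_4^2\le H^{d-1}\beta$. Thus

$$
Ew^4\le H^{2d}\big(\alpha^2+8\alpha\beta/H+3\beta^2/H\big)\le H^{2d}(\alpha+\beta)^2,
$$

which is (4). Hölder's inequality $\|w\|_2^3\le\|w\|_1\|w\|_4^2$ then yields $\|w\|_2\le H^k\|w\|_1$.

**Step 2: an influential feature.** Fix a point $x$ and a vertex $e$ of the cube. Markov's inequality on the segments from $x$ to $\pm e$ gives $|\nabla g(x)\cdot(\pm e-x)|\le2k^2$. Subtracting and maximizing over $e$ gives $\sum_j|\partial_jg(x)|\le2k^2$. By Step 1,

$$
\sum_j\|\partial_jg\|_2\le2k^2H^k .
$$

For univariate $w$ of degree at most $k$, (3) gives $\operatorname{Var}w(X_j)\le\|w'\|_\infty^2\le H\,Ew'(X_j)^2$. The Efron–Stein inequality therefore gives $v\le H\sum_j\|\partial_jg\|_2^2$. Consequently, some $j$ satisfies

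$$
\|\partial_jg\|_2\ge\frac{v}{2k^2H^{k+1}}.\tag{5}
$$

**Step 3: this feature changes the second moment.** For real $z$, let $\mu(z)=Eg(z,X_{-j})^2$, with $z$ in coordinate $j$. This is a polynomial of degree at most $2k$ that takes values in $[0,1]$ on $[-1,1]$. Let $\omega$ be its oscillation on that interval.

By (2), $|\mu(z)-\mu(0)|\le\omega(2|z|)^{2k}$ for $|z|\ge1$. Hence $\mu\le2$ on $[-R,R]$, where now $R=\max\{1,\omega^{-1/(2k)}/2\}$. If $\omega=0$, any $R\ge1$ is allowed.

For any $\phi(X_{-j})$ with $\|\phi\|_2=1$, the polynomial $z\mapsto E[\phi\,g(z,X_{-j})]$ is bounded by $\sqrt2$ on $[-R,R]$. By Markov's inequality, its derivative there is at most $\sqrt2k^2/R$ in absolute value. Taking the supremum over $\phi$ for each $z$, and then integrating over $z$, gives

$$
\|\partial_jg\|_2\le2\sqrt2\,k^2\omega^{1/(2k)} .
$$

Together with (5), this shows that $\omega\ge cv^{2k}$.

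**Step 4: a threshold detects the change.** By (3), $\operatorname{Var}\mu(X_j)\ge\omega^2/\{4\kappa(2k+1)^2\}$. On the other hand,

$$
\operatorname{Var}\mu(X_j)=\int_{-1}^1\mu'(a)\operatorname{Cov}\big(\mu(X_j),1\{X_j>a\}\big)\,da .
$$

Since $\mu$ has at most $2k$ monotone pieces, $\int_{-1}^1|\mu'|\le2k\omega$. Thus there is a threshold $a$ for which $Z=1\{X_j\le a\}$ satisfies

$$
\chi:=|\operatorname{Cov}(g^2,Z)|=|\operatorname{Cov}(\mu(X_j),Z)|\ge c\,\omega\ge cv^{2k}.
$$

Also $\chi\le1$.

**Step 5: from the second moment to $J_A$.** For $0<t\le\sqrt\chi/(2\sigma)$ we have $t^2b^2\le\chi$. Expanding the cosine gives

$$
|\operatorname{Cov}(e^{ith},Z)|=|\operatorname{Cov}(e^{itbg},Z)|\ge|\operatorname{Cov}(\cos(tbg),Z)|\ge\frac{t^2b^2\chi}2-\frac{t^4b^4}{24}\ge\frac{t^2b^2\chi}4 .
$$

Integrating over this range of $t$,

$$
J_A(h)^2\ge\frac{b^4\chi^{7/2}}{384\pi\sigma^3}\ge c\,\sigma^{-3}b^4v^{7k}.
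$$

The first claim follows from $b^4v^{7k}=b^{4-14k}V_A(h)^{7k}$ and $b\le2$.

If $h$ depends on at most $s$ features, applying (3) in each of them gives $1=\|g\|_\infty^2\le H^sv$. Since $2b\ge\sup_Ah-\inf_Ah$, the second claim follows. ∎

### S3 Proof of Theorem 2

Let $\Pi_d$ be the partition after $d$ levels, with unsplit nodes carried forward. Put $\zeta=\zeta_D$, computed on the subsample. Lemma 2 and $4^D\lambda_m\le1$ give

$$
2^DE\zeta\le C\sqrt D\,2^{-D}\le C/D .
$$

The population gains of all splits in the tree add up to

$$
\sum_{A\in\Pi_D}P(A)\int(F_A-F_{\rm root})^2\,dy\le2 .
$$

Condition on the subsample and the first $d$ levels, and take $A\in\Pi_d$ with $d<D$. Suppose $A$ holds at least two observations. A feature with the best population gain is a candidate with probability at least $q$, and in that case the chosen split has gain at least $P(A)\Delta^*(A)-2\zeta$. If instead $A$ holds one observation, all empirical gains vanish, so $P(A)\Delta^*(A)\le\zeta$.

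Gains are nonnegative. In both cases, the expected gain realized in $A$ is therefore at least $qP(A)\Delta^*(A)-2\zeta$. Summing over cells and levels,

$$
\sum_{d=0}^{D-1}E\sum_{A\in\Pi_d}P(A)\Delta^*(A)\le\frac{2+2^{D+1}E\zeta}q\le\frac Cq.\tag{6}
$$

Fix $h\in\mathcal P_k$. Let $e^2=\int(f-h)^2dP\le4$ and $\overline V_d(h)=\sum_{A\in\Pi_d}P(A)V_A(h)$, which is nonincreasing in $d$. By Lemma 1, Theorem 1 and Jensen's inequality, each of the $D$ terms in (6) is at least $c\{E\overline V_D(h)\}^{7k}-e^2$. Since $\overline V_D(f)\le2\overline V_D(h)+2e^2$,

$$
E\overline V_D(f)\le C\Big(\frac1{qD}+e^2\Big)^{1/(7k)} .
$$

For $x$ in a leaf $A$, coupling through the same noise gives

$$
\ell(x)\le\min\{2,W(\widehat F_A,F_A)\}+E_A|f(X)-f(x)|.
$$

Squaring, integrating and applying Lemma 2 gives

$$
\int\ell^2\,dP\le4\cdot2^D\zeta+4\overline V_D(f).\tag{7}
$$

Taking expectations proves the bound for a tree. The bound for a forest follows from convexity of squared error. ∎

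### S4 Proof of Theorem 3

Work on the event $\zeta:=\zeta_{s+1}\le\gamma^{9/8}/4$, which has the stated probability by Lemma 2. On this event $\zeta\le\gamma/4$.

Consider a node that restricts only features in $S$. All its candidate children are $(s+1)$-boxes. A split outside $S$ has population gain zero, so its empirical gain is below $\gamma$. Part 1 follows by induction from the root.

Write $\omega_A=\sup_Af-\inf_Af$. Suppose a node $A$ is split on feature $j$, with population gain $\Gamma$. Then $\Gamma\ge3\gamma/4$ and $P(A)\Delta^*(A)\le\Gamma+2\zeta\le2\Gamma$. Lemma 1 and Theorem 1 give

$$
\Gamma/P(A)\ge c\,\omega_A^4 .
$$

Let $w$ be the length of side $j$ of $A$, and let $u=P(A_L)/P(A)$. Couple the two children through the same $X_{-j}$ and $\varepsilon$. Since $|\partial_jf|\le k^2$ by (2), we obtain $W(F_{A_L},F_{A_R})\le k^2w$, and so

$$
\Gamma/P(A)\le k^2w\min(u,1-u).
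$$

Side $j$ of each child has length at least $w\min(u,1-u)/\kappa$. By the last two displays, this is at least $c\,\omega_A^4$.

Now let $A$ be a leaf. Every ancestor has oscillation at least $\omega_A$, so every restricted side of $A$ has length at least $c\,\omega_A^4$. Hence $P(A)\ge c\,\omega_A^{4s}$. All empirical gains in a leaf are below $\gamma$, and therefore

$$
c\,\omega_A^{4s+4}\le P(A)\Delta^*(A)\le\gamma+\zeta\le2\gamma.\tag{8}
$$

By (1), the gain of a split is at most twice the probability of either child. Thus every leaf has $P(A)\ge3\gamma/8$, and Lemma 2 gives $W(\widehat F_A,F_A)\le\gamma^{1/8}$. The error in part 2 at $x\in A$ is at most $\gamma^{1/8}+\omega_A$, so (8) proves part 2.

Finally, if feature $j$ is never split, any two points that differ only in coordinate $j$ share a leaf. Then $\beta_j\le\max_A\omega_A$, and (8) proves part 3. ∎

### S5 Proof of Theorem 4

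**Consistency.** Parametrize the sets $B$ of Definition 1 by their endpoints, which range over a compact set. Let $f_B$ be $f_0$ composed with the coordinatewise affine map from $[0,1]^s$ onto $B$. Define $V_B$ and $J_B$ from $f_B$ under the uniform law on $[0,1]^s$.

The map $B\mapsto f_B$ is continuous in the uniform norm. Hence $V_B$ is continuous, and so is $J_B$, by the perturbation bound in the proof of Lemma 1.

Suppose $V_B>0$. By visibility, there is a threshold indicator $Z$ of one coordinate such that the signed measure $\operatorname{Cov}(1\{f_B\in\cdot\},Z)$ is nonzero. This measure has compact support. Its Fourier transform is therefore a nonzero entire function and cannot vanish on an interval. Thus $J_B>0$.

By compactness, for each $v>0$ there is $c_v>0$ such that $V_B\ge v$ implies $J_B^2\ge c_v$. Since $V_A(f)\le1$, Lemma 1 gives $\Delta^*(A)\ge c_v\{V_A(f)-v\}$ for every box $A$.

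Inequalities (6) and (7) hold for any $f$ satisfying Assumption 2. The first gives $E\overline V_D(f)\le v+C/(c_vqD)$. The second then proves consistency, because $v$ is arbitrary.

**First family.** Fix $B$ on which $f_0$ is not constant, and put $Z_j=g_j(U_j)$. Each $Z_j$ is either constant or has a nondegenerate interval as its support. After substituting the constant ones, $h$ has positive degree $d$ in some remaining variable $z_j$. Its leading coefficient $a_d$ is a nonzero polynomial in the other remaining variables.

Then $z\mapsto Eh(z,Z_{-j})^2$ is a polynomial of degree $2d$ with leading coefficient $Ea_d(Z_{-j})^2>0$. It is not constant on the support of $Z_j$, so $h(Z)$ is not independent of $U_j$. Since $\psi$ is injective, neither is $f_0(U)$.

**Second family.** Suppose $f_0(U)$ is independent of $U_j$. By continuity, $z\mapsto E\phi(f_0(z,U_{-j}))$ is constant on side $j$ of $B$ for every continuous $\phi$.

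If $f_0$ is monotone in coordinate $j$, take $\phi(y)=y$. This shows that $f_0$ does not vary with that coordinate on $B$.

If $f_0$ is convex in coordinate $j$, take $\phi(y)=e^y$. An average of convex functions is constant only if almost all of them are affine. Thus $e^{f_0}$ is affine in $z$, for all $u_{-j}$ by continuity. The logarithm of a nonconstant positive affine function is strictly concave, so $f_0$ must be constant in $z$. The concave case uses $\phi(y)=e^{-y}$.

Independence from each $U_j$ therefore forces $f_0$ to be constant on $B$. ∎

### S6 Proof of Theorem 5

Let $x$ be an independent uniform query point. Let $\mathcal B$ be the event that its path in one unpruned tree uses feature 1 or 2. We will show that $\Pr(\mathcal B)=O(1/n)$.

This suffices. The event $\mathcal B$ does not depend on $(x_1,x_2)$, and outside $\mathcal B$ neither does the prediction, even after pruning. Since predictions lie in $[-1,1]$, each tree satisfies

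$$
E\int f\widehat f\,dP\le\theta\Pr(\mathcal B)=o(\theta^2).
$$

By linearity, the same holds for an average of trees. Expanding the squared error and using $\int f^2dP=\theta^2/9$ proves the theorem. Replacing $n$ by $m\in[n/2,n]$ affects only constants, so we take $m=n$.

Put $\Lambda=\log p$, and note that $D\le\sqrt n$ for large $n$. For a node with index set $\mathcal I$ of size $N$, write $d_i=Y_i-\overline Y_{\mathcal I}$. Up to a common factor, a split that sends $N_L$ observations left has CART gain

$$
\frac{N}{N_L(N-N_L)}\Big(\sum_{i\text{ left}}d_i\Big)^2 .
$$

**Step 1: a reference tree.** We use a coupling in the spirit of Tan et al. (2024). Grow a reference tree on features $3,\dots,p$ only. Its path for $x$ is determined by the $\sigma$-field $\mathcal G$ generated by the responses, these features, their priorities and $x_3,\dots,x_p$.

Add an independent uniform feature, numbered 0, with its own priority. Say that feature $j\in\{0,1,2\}$ *wins* at an internal node of the reference path if CART would prefer it to the reference split. The event $\mathcal B$ requires feature 1 or 2 to win at one of these at most $D$ nodes.

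Feature 0 wins somewhere exactly when it appears on the path of $x$ in the tree grown on features $0,3,\dots,p$. By exchangeability, this has probability at most $D/(p-1)$. Thus, outside an event in $\mathcal G$ of probability at most $2Dp^{-1/2}$, every reference node satisfies

$$
\Pr(0\text{ wins}\mid\mathcal G)\le p^{-1/2}.\tag{9}
$$

**Step 2: small nodes.** Given $\mathcal G$, the values $X_{i1}$ are independent. Because the noise is Laplace, their densities relative to the uniform law lie in $[e^{-2\theta},e^{2\theta}]$. If $N\le\Lambda/(8\theta)$, a change of measure and (9) give

$$
\Pr(1\text{ wins}\mid\mathcal G)\le e^{2\theta N}p^{-1/2}\le p^{-1/4}.
$$

From now on, consider nodes with $N>\Lambda/(8\theta)$.

**Step 3: responses in large nodes.** Put $U=(X_1+1)/2$ and

$$
w_u(y)=\Pr(U\le u\mid Y=y)/u-1 .
$$

Then $|w_u|\le3\theta$ for large $n$. The pairs $(X_1,Y)$ and $(X_1,-Y)$ have the same law, so $Y$ is symmetric and $w_u$ is even.

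Features $3,\dots,p$ are independent of the responses. Using at most $D$ threshold conditions, they determine at most $(2np)^D\le e^{2D\Lambda}$ index sets. With probability $1-O(1/n)$, we have $\max_i|Y_i|\le3\log n$, and every such set with $N>\Lambda/(8\theta)$ has the following properties.

- (a) At least $N/8$ responses are at least $1/2$, and at least $N/8$ are at most $-1/2$.
- (b) For all $u\in\{1/n,\dots,1\}$,

$$
\Big|\sum_{i\in\mathcal I}Y_iw_u(Y_i)\Big|+\theta\Big|\sum_{i\in\mathcal I}Y_i\Big|\le C\theta\log n\sqrt{ND\Lambda}.
$$

For (a), each tail has probability at least $1/4$ for large $n$. Hoeffding's inequality bounds the failure probability for one set by $2e^{-N/32}$, and the union bound applies because $\theta D\to0$. For (b), condition on the $|Y_i|$, apply Hoeffding's inequality to their independent signs, and take a union bound.

All these events belong to $\mathcal G$. We assume them and (9) below.

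**Step 4: the reference gain is at least $c\Lambda$.** Splitting feature 0 at zero has gain at least $(\sum_i\xi_id_i)^2/N$, where the $\xi_i$ are independent signs. By (a), at least $N/8$ indices have $|d_i|\ge1/2$. From these, form $K=\lfloor\Lambda/8\rfloor$ disjoint blocks, each of size $\lfloor N/\Lambda\rfloor\ge N/(2\Lambda)$.

Each signed block sum has variance at least $N/(8\Lambda)$, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{N/(16\Lambda)}$ with probability at least $1/24$. The sum of the remaining terms is nonnegative with probability at least $1/2$.

Thus feature 0 has gain at least $K^2/(16\Lambda)$ with conditional probability at least $24^{-K}/2$, which exceeds $p^{-1/2}$ for large $n$. By (9), the reference gain must be at least $K^2/(16\Lambda)\ge c\Lambda$.

**Step 5: the gain of feature 1 is $o(\Lambda)$.** Define

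$$
T(u)=\sum_{i\in\mathcal I}d_i1\{U_i\le u\},\qquad N(u)=\sum_{i\in\mathcal I}1\{U_i\le u\}.
$$

At the grid points, (b) gives

$$
|E(T(u)\mid\mathcal G)|=u\Big|\sum_{i\in\mathcal I}d_iw_u(Y_i)\Big|\le Cu\theta\log n\sqrt{ND\Lambda}.
$$

By Bernstein's inequality, with conditional probability $1-O(n^{-2})$, all grid points satisfy

$$
|T(u)-E(T(u)\mid\mathcal G)|\le C\log n\big(\sqrt{Nu\log n}+\log n\big),\qquad Nu\le C\{N(u)+\log n\}.
$$

With the same probability, each grid interval contains at most $C\log n$ of the $U_i$ in the node, and each half of $[0,1]$ contains at least $N/3$ of them.

Take any $u\le1/2$ with $N(u)\ge1$. Rounding $u$ down to the grid, or to zero, changes $T(u)$ by at most $C\log^2n$. The gain at $u$ is therefore at most

$$
\frac{3T(u)^2}{N(u)}\le C\big(\theta^2D\Lambda\log^3n+\log^4n\big)=o(\Lambda).
$$

Thresholds above $1/2$ are handled by replacing $U$ with $1-U$, since $(-X_1,Y)$ and $(X_1,Y)$ have the same law. By Step 4, feature 1 wins at a large node with conditional probability $O(n^{-2})$.

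The same arguments apply to feature 2. Summing over the reference path gives

$$
\Pr(\mathcal B)\le CD\big(p^{-1/4}+n^{-2}\big)+O(1/n)=O(1/n).\qquad∎
$$
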